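# How Many Dummy Tags Does Distributed Sample-and-Threshold Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the dummy traffic of distributed sample-and-threshold, which the text synthesis protocol Fre-E2T and the histogram system Nebula use to find frequent values. Each user submits a pseudorandom tag with probability $p$, and dummy tags are added so that the multiplicities seen by the server are $(\varepsilon,\delta)$-differentially private (DP). Both protocols send $\Theta(\log^3(1/\delta))$ dummy messages. We determine how many are needed and find a sharp threshold. Let $q=1-(1-p)e^{-\varepsilon}$ and let $D$ be the binary relative entropy. If $D(q\|p)\ge\ln\frac1{1-p}$, a constant expected number of dummies suffices and makes the anonymous multiplicities pure DP. Otherwise pure DP is impossible, and the optimal number is $\Theta(\log\frac1\delta\log\log\frac1\delta)$. We give its exact leading constant throughout the parameter range that these protocols use. The published settings of Fre-E2T lie on both sides of the threshold. At $p=0.3$, fewer than two dummy messages on average replace more than 870.

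**Keywords:** differential privacy, sample-and-threshold, anonymized histogram, random partition

## 1 Introduction

Fre-E2T, due to Bao et al. [3], synthesizes text from the frequent buckets of an embedding space. It finds those buckets as Nebula [13] does. Users in the same bucket obtain the same pseudorandom tag, each user submits the tag with probability $p$, and the server keeps the tags received at least $\tau$ times. The surviving counts are DP by the sample-and-threshold theorem of Bharadwaj and Cormode [5].

The server also sees how often each discarded tag occurs. To hide this, both protocols add a random number of dummy tags of every multiplicity $1,\dots,\tau-1$, drawn from a truncated discrete Laplace distribution with mean $\gamma$. This padding has three drawbacks.

**(1) Cubic cost.** It sends $\gamma\tau(\tau-1)/2$ messages on average [13, Proposition 1]. Both $\gamma$ and $\tau$ grow like $\log(1/\delta)$.

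**(2) Little use of sampling.** Nebula calibrates the padding without regard to sampling, and Fre-E2T applies a generic amplification bound. Neither uses the fact that an entire bucket may go unsampled.

**(3) No benchmark.** We know of no lower bound for this task, so it has been unclear how much of the padding is necessary.

### 1.1 Our Contributions

We ask for the least expected number of dummy messages over all paddings, including arbitrarily correlated ones. Throughout,
$$q=1-(1-p)e^{-\varepsilon},\qquad I(y)=D(y\|p)=y\ln\frac yp+(1-y)\ln\frac{1-y}{1-p},\qquad L=\ln\frac1\delta .$$
The answer, stated as Theorem 10, depends on how $I(q)$ compares with $I(0)=\ln\frac1{1-p}$.

**(1) Constant padding.** If $I(q)\ge I(0)$, then $O(1)$ dummy messages suffice, whatever $\tau$ and the population size. The server's whole view then meets the guarantee that [5] proves for a trusted curator.

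**(2) A lower bound.** If $I(q)<I(0)$, which includes every $p\ge1/2$, no padding gives pure DP. Every padding needs at least $(1-o(1))L\ln L/\Phi(q)$ messages, where
$$\Phi(r)=\int_0^r\frac{\big(I(r)-I(y)\big)_+}{y^2}\,dy .$$

**(3) Matching constructions.** The order $L\ln L$ is attained for all $p$ and $\varepsilon$. The constant $1/\Phi(q)$ is attained whenever $\varepsilon\ge I(0)$, the condition under which [3, 5, 13] operate.

## 2 Problem Definition

Each user belongs to one bucket. A bucket $x$ with $n_x$ users has sampled count $J_x\sim\mathrm{Bin}(n_x,p)$, independently across buckets, where $0<p<1$.

A *partition* $\nu$ is a finite multiset of positive integers, called parts. Its size $|\nu|$ is their sum. We write $\nu+j$ and $\nu-j$ for adding and removing one part $j$, with $\nu\pm0=\nu$. A *padding* is a data-independent distribution $\mathcal D$ on partitions. Each part $j$ of $\nu\sim\mathcal D$ stands for a fresh tag sent $j$ times. All parts must be smaller than $\tau$, so dummies never become heavy hitters. We set $\mathcal D(\mu-j)=0$ if $j\ge1$ is not a part of $\mu$.

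**Threat model.** As in [3, 13], the server is honest-but-curious, receives messages anonymously, and does not know $\nu$. We idealize tags as distinct random strings. Later phases disclose what a heavy tag stands for, so we give the server that information. Its *view* consists of:

- the pairs $(x,J_x)$ with $J_x\ge\tau$;
- the multiset of all other positive $J_x$, merged with $\nu$.

We allow $\tau=\infty$, in which case the view is the anonymized histogram of all tags.

### 2.1 Differential Privacy Requirement

**Definition 1** (DP [7]). Two distributions $P,P'$ are $(\varepsilon,\delta)$-close if $P(A)\le e^\varepsilon P'(A)+\delta$ and $P'(A)\le e^\varepsilon P(A)+\delta$ for all events $A$. The view is $(\varepsilon,\delta)$-DP if its laws are $(\varepsilon,\delta)$-close whenever one user is added or removed. Pure DP means $\delta=0$.

For $\varepsilon\ge I(0)$, the heavy pairs alone are $(\varepsilon,\delta_\tau)$-DP [5, Theorem 1], where
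$$\delta_\tau=e^{-\tau I(q)/q},\qquad \delta_\infty=0 .$$

### 2.2 Padding Cost

**Definition 2.** $\mathrm{Cost}_\tau(\delta)$ is the infimum of $\mathbb E|\nu|$ over paddings that make the view $(\varepsilon,\delta)$-DP.

Forgetting bucket names is post-processing, so $\mathrm{Cost}_\tau(\delta)$ is nonincreasing in $\tau$. In asymptotic statements, $p$ and $\varepsilon>0$ are fixed and $\delta\to0$.

## 3 Related Work

Privacy from sampling and suppression goes back to Li, Qardaji and Su [11]. We start from the binomial likelihood ratio used in [5]. Padding each multiplicity with truncated Laplace noise comes from the two-server protocol of Bell et al. [4]; see [1] for later work in that model. There the servers interact and can duplicate encrypted real records, which a padding cannot do.

The closest idea is that of Murakami, Sei and Eriguchi [12], who obtain pure DP by combining sampling with one-sided geometric dummies. Their histogram is labelled, and they add dummies to every item of a known domain. Algorithm 1 uses the same combination. Here, however, a dummy cannot share a tag with a real bucket, so every real sampled count appears unaltered in the view. Feldman, McMillan and Talwar [8] study the cost of masking batch counts with dummies under subsampling and composition.

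Work on private anonymized histograms [6, 10] minimizes error and is free to alter real counts. Like Blocki, Datta and Bonneau [6], we use the fact that there are few integer partitions. Random partitions with independent geometric multiplicities are classical [9]. Appendix C hides a value among independent decoys, in the spirit of the privacy blanket [2].

## 4 Padding with Random Partitions

A bucket of $n$ users threatens privacy when the server can tell that more than $qn$ of them were sampled. Such a count has probability about $e^{-nI(q)}$. Because tags are anonymous, it has two other possible explanations.

**Vanishing.** The suspicious tag is a dummy, and nobody in the bucket was sampled. The latter has probability $e^{-nI(0)}$. If $I(q)>I(0)$, this explanation is plausible even when large dummies are exponentially rare.

**Swapping.** The suspicious tag is a dummy, and the bucket produced another tag of more ordinary multiplicity. This needs a supply of decoys at every scale.

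**Technical challenges.** A swap uses up a decoy. The padding that results must itself be fairly likely, so it needs explanations of its own. The lower bound follows this chain until the decoys run out. The optimal construction must make every such chain expensive, for all $n$ at once.

### 4.1 The Complete Algorithms

**Algorithm 1 (geometric padding, for $I(q)>I(0)$).** Put
$$\theta=\frac{I(q)-I(0)}q,\qquad \rho_j=(1-q)e^{-\theta j}.$$
Independently for each $1\le j<\tau$, create $k$ parts equal to $j$ with probability $(1-\rho_j)\rho_j^k$, for $k=0,1,\dots$

**Algorithm 2 (ladder padding, for $I(q)<I(0)\le\varepsilon$).** Fix $r\in(p,q)$ and $\eta>0$. Let $r_-\in(0,p)$ satisfy $I(r_-)=I(r)$, and put
$$w=\ln\frac r{r_-},\qquad K=\frac{(1+\eta)L}{\Phi(r)},\qquad \sigma=(\ln L)^{-1/3},\qquad \tau=\Big\lceil\frac{qL}{I(q)}\Big\rceil .$$

*Step 1: Build a ladder.* Let $s_1=\tau-1$, $\sigma_k=\min\{\sigma,s_k/K\}$ and $s_{k+1}=s_ke^{-\sigma_k}$. Let $R$ be the first index with $s_R\le1/\sigma$.

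*Step 2: Assign energies.* A *state* is an integer sequence $\tau-1= z_1\ge\dots\ge z_R$ with $s_k\le z_k\le e^ws_k$. Its energy is
$$U(z)=\sum_{k=1}^Rc(s_k,z_k),\qquad c(s,t)=\frac tr\Big(I(r)-I\Big(\frac{rs}t\Big)\Big).$$

*Step 3: Sample.* Draw a state with probability proportional to $e^{-U(z)}$ and use its entries as parts. Only consecutive entries interact, so dynamic programming does this in $O(R\tau^2)$ arithmetic operations.

*Step 4: Cover small buckets.* Add, independently, the padding of Lemma 3 with $n_0=\lceil e^w/(r\sigma)\rceil$.

## 5 Privacy Analysis

### 5.1 Reduction to One Bucket

Let $b_n$ and $\tilde b_n$ be the mass functions of $\mathrm{Bin}(n,p)$ and $\mathrm{Bin}(n,q)$. Put $\lambda=I'(q)=\ln\frac{q(1-p)}{p(1-q)}$. Direct computation gives
$$I(q)=\lambda q-\varepsilon,\qquad b_n(j)=\tilde b_n(j)\,e^{\varepsilon n-\lambda j}.\tag{1}$$
Since $b_{n-1}(j)=b_n(j)\frac{n-j}{n(1-p)}$, we also have
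$$g_n(j):=b_n(j)-e^\varepsilon b_{n-1}(j)=b_n(j)\,\frac{j-qn}{n(1-q)} .\tag{2}$$
We use two standard estimates. The first is
$$\frac{e^{-nI(j/n)}}{n+1}\le b_n(j)\le e^{-nI(j/n)}\qquad(0\le j\le n).\tag{3}$$
The second is
$$\#\{\nu:|\nu|\le S\}\le\inf_{x>0}e^{xS}\prod_{j\ge1}\frac1{1-e^{-xj}}\le\inf_{x>0}e^{xS+\pi^2/(6x)}\le e^{3\sqrt S}.\tag{4}$$

Let $P_n$ be the law of the view when the dataset is a single bucket with $n$ users. A padding *protects* $n$ if $P_{n-1}$ and $P_n$ are $(\varepsilon,\delta)$-close. For a partition $\mu$ with parts below $\tau$, define
$$G_n(\mu)=\sum_{0\le j<\tau}g_n(j)\,\mathcal D(\mu-j).$$

**Lemma 1** (One bucket). *The view is $(\varepsilon,\delta)$-DP if and only if the padding protects every $n\ge1$. Protection of $n$ is preserved when an independent padding is added. If $\varepsilon\ge I(0)$, then $n$ is protected if and only if*
$$\sum_{j\ge\tau}g_n(j)_++\sum_\mu G_n(\mu)_+\le\delta .\tag{5}$$

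*Proof.* Neighboring datasets differ in one bucket. Merging in the other buckets, or an independent padding, is post-processing of the one-bucket view. Conversely, one-bucket datasets of sizes $n-1$ and $n$ are neighbors.

The extra user abstains with probability $1-p$, so $P_n\ge(1-p)P_{n-1}$. When $\varepsilon\ge I(0)$, this gives one direction of closeness. The other direction says that the positive part of $P_n-e^\varepsilon P_{n-1}$ has mass at most $\delta$. Views with a heavy pair contribute the first sum in (5), and the remaining views contribute the second. ∎

**Lemma 2** (Heavy counts). *For all $n$,* $\ \sum_{j\ge\tau}g_n(j)_+\le\delta_\tau\min\big\{1,\frac q{\varepsilon(1-q)\tau}\big\}$.

*Proof.* Let $\tau\le j\le n$ and $x=j-qn>0$. By (1) and (2),
$$g_n(j)=\tilde b_n(j)\,e^{-jI(q)/q}\cdot\frac{xe^{-\varepsilon x/q}}{n(1-q)} .$$
The last fraction is at most $1$ because $x\le n(1-q)$. It is also at most $q/(\varepsilon(1-q)\tau)$, because $xe^{-\varepsilon x/q}\le q/\varepsilon$ and $n\ge\tau$. Now sum over $j$. ∎

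The next lemma is the padding of [4, 13], restricted to small multiplicities.

**Lemma 3** (Small buckets). *For $n_0\le\tau$, a padding of expected size $O(n_0^2L)$ protects every $n<n_0$.*

*Proof.* Let $\gamma=\lceil\frac2\varepsilon\ln\frac2\delta\rceil$. For each $1\le j<n_0$, draw the number $u\in\{0,\dots,2\gamma\}$ of parts equal to $j$ independently, with probability proportional to $e^{-\varepsilon|u-\gamma|/2}$. Fix the sampling coins. The extra user changes the number of tags of at most two multiplicities, each by one. The likelihood ratio in either direction is at most $e^\varepsilon$, unless one of the two shifts leaves the support. That has probability at most $2e^{-\varepsilon\gamma/2}\le\delta$. ∎

### 5.2 Constant Padding

We first check that $I(q)\ge I(0)$ implies $\varepsilon>I(0)$, so that (5) applies. Suppose $\varepsilon\le I(0)$ and put $x=1-p$. Then $q\le1-x^2$, and since $p<I(0)$,
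$$I(q)\le I(1-x^2)=p(1+x)\ln(1+x)-x^2I(0)\le(x+x^2)I(0)-x^2I(0)<I(0).$$

**Theorem 4** (Geometric padding). *Let $I(q)>I(0)$ and $\tau\le\infty$. Algorithm 1 makes the view $(\varepsilon,\delta_\tau)$-DP, and*
$$\mathbb E|\nu|\le\frac1{\theta^2}\sum_{k\ge1}\frac{(1-q)^k}{k^2}\le\frac{\pi^2}{6\theta^2}.$$

*Proof.* Since $\sum_j\rho_j<\infty$, the partition is almost surely finite. If $j$ is a part of $\mu$, then $\mathcal D(\mu-j)=\mathcal D(\mu)/\rho_j$. In $G_n(\mu)$, discard every negative term except the one with $j=0$. By (2), we get $G_n(\mu)\le0$ provided that
$$S_n:=\sum_{j\ge1}\frac{(j-qn)_+\,b_n(j)}{\rho_j}\le qn\,b_n(0).\tag{6}$$
We have $(\lambda-\theta)q=\varepsilon+I(0)>0$ and $b_n(0)=e^{-nI(0)}$, so (1) gives
$$b_n(j)\,e^{\theta j}=b_n(0)\,\tilde b_n(j)\,e^{-(\lambda-\theta)(j-qn)} .\tag{7}$$
Also $(j-qn)_+\le(1-q)j$ for $j\le n$. Hence $S_n\le b_n(0)\sum_jj\,\tilde b_n(j)=qn\,b_n(0)$. The second sum in (5) therefore vanishes, and Lemma 2 bounds the first.

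For the size, $\mathbb E|\nu|=\sum_{k\ge1}(1-q)^k\sum_{j<\tau}je^{-\theta jk}$. The bound follows from $\sum_{j\ge1}je^{-xj}=1/(4\sinh^2(x/2))\le x^{-2}$. ∎

This bound diverges as $\theta\to0$. Even so, the boundary case has constant cost.

**Theorem 5** (The boundary). *If $I(q)=I(0)$, then $\mathrm{Cost}_\tau(\delta_\tau)$ is bounded uniformly over $\tau\le\infty$.*

The construction always keeps at least one dummy available for a swap. The proof is in Appendix A.

### 5.3 Padding Beyond the Threshold

**Theorem 6** (Ladder padding). *Let $I(q)<I(0)\le\varepsilon$, and fix $r$ and $\eta$. For all sufficiently small $\delta$, Algorithm 2 makes the view $(\varepsilon,\delta)$-DP, and $\mathbb E|\nu|\le(1+\eta+o(1))L\ln L/\Phi(r)$.*

The proof is in Appendix B. The energy is chosen so that a swap gains more binomial likelihood than it loses in padding probability. A swap can fail only when some entry has drifted by a factor of nearly $e^w$. The entries are ordered and the top one is fixed, so other entries must then pass through all intermediate drifts. This costs energy about $K\Phi(r)>L$.

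**Theorem 7** (All budgets). *For every $p\in(0,1)$ and $\varepsilon>0$, $\mathrm{Cost}_\infty(\delta)=O(L\ln L)$.*

The proof is in Appendix C.

## 6 Lower Bound

In this section $I(q)<I(0)$ and $\tau=\infty$. Fix $0<\eta<I(0)-I(q)$ and put $E=I(q)+\eta$. Define $\phi(y)=(E-I(y))_+$ for $0\le y<q$, and $\phi(y)=0$ for $y\ge q$. Since $E<I(0)$, the function $\phi$ vanishes on some interval $[0,y_0]$ with $y_0>0$.

**Lemma 8** (Decoys at every scale). *There is $n_1=n_1(p,\varepsilon,\eta)$ with the following property. If a padding gives $(\varepsilon,\delta)$-DP with $\delta>0$, then for every $n\ge n_1$ and every $\nu$ with $\mathcal D(\nu)>0$,*
$$\sum_{i\in\nu}n\,\phi(i/n)\ \ge\ L-\ln\frac1{\mathcal D(\nu)}-nE,\tag{8}$$
*where parts are counted with multiplicity.*

*Proof.* Let $j=\lceil qn\rceil+1$. By (3), we can choose $n_1$ so that $j\le n$ and $b_n(j)\ge2n^2e^{-nE}$ for $n\ge n_1$. Call a partition $\nu'$ *likely* if $\mathcal D(\nu')\ge\delta e^{nE}$.

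Let $\nu'$ be likely. Applying DP to the single view $\nu'+j$ gives $G_n(\nu'+j)\le\delta$. Multiply by $1-q$ and use (2) to obtain
$$\frac{b_n(j)}n\,\mathcal D(\nu')\le\delta+\sum_{0\le i<qn}b_n(i)\,\mathcal D(\nu'+j-i).$$
The left side is at least $2ne^{-nE}\mathcal D(\nu')$, while $\delta\le e^{-nE}\mathcal D(\nu')$. The sum has at most $n$ terms, so one of them is at least $e^{-nE}\mathcal D(\nu')$. By (3), some $i<qn$, which is either $0$ or a part of $\nu'$, satisfies
$$\mathcal D(\nu'+j-i)\ge\mathcal D(\nu')\,e^{-n(E-I(i/n))}.$$

Suppose (8) fails. Starting from $\nu$, repeat the step $\nu'\mapsto\nu'+j-i$. Inserted parts exceed $qn$ and are never removed, and each original part is removed at most once. A step that removes a part $i$ lowers $\ln\mathcal D$ by at most $n\phi(i/n)$. A step with $i=0$ raises it by at least $n(I(0)-E)>0$.

Since (8) fails, every partition reached is likely, so the process never stops. All but finitely many steps have $i=0$. The probabilities therefore tend to infinity, which is a contradiction. ∎

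**Theorem 9** (Lower bound). *If $I(q)<I(0)$, no padding gives $(\varepsilon,0)$-DP, and $\mathrm{Cost}_\infty(\delta)\ge(1-o(1))L\ln L/\Phi(q)$.*

*Proof.* A padding that gives pure DP would satisfy (8) for every $L$, which is impossible for fixed $\nu$ and $n$.

Now let a padding give $(\varepsilon,\delta)$-DP with expected size $C$. We may assume $C\le L^{3/2}$. By Markov's inequality, $|\nu|\le C+1$ with probability at least $1/(C+1)$. By (4), some $\nu$ with $|\nu|\le C+1$ has $\ln(1/\mathcal D(\nu))=o(L)$.

Enlarge $n_1$ so that $\eta y_0n_1\ge E$. Divide (8) by $n$ and sum over $n_1\le n\le L$ to get
$$\sum_{i\in\nu}\ \sum_{n\ge n_1}\phi(i/n)\ge(1-o(1))L\ln L .$$
The function $x\mapsto\phi(i/x)$ is unimodal and at most $E$. Its integral over $(0,\infty)$ is $i\Psi_\eta$, where $\Psi_\eta=\int_0^q\phi(y)y^{-2}dy$. The inner sum is therefore at most $i\Psi_\eta+E$. It vanishes unless $i\ge y_0n_1$, in which case $E\le\eta i$. Hence
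$$(C+1)(\Psi_\eta+\eta)\ge(1-o(1))L\ln L .$$
Finally, $\Psi_\eta\to\Phi(q)$ as $\eta\to0$, by dominated convergence. ∎

We can now combine the bounds.

**Theorem 10** (Overall cost). *Fix $p\in(0,1)$ and $\varepsilon>0$.*

1. *If $I(q)\ge I(0)$, then $\sup_{\tau\le\infty}\mathrm{Cost}_\tau(\delta_\tau)<\infty$. In particular, finite expected cost suffices for pure DP of the anonymized histogram.*
2. *If $I(q)<I(0)$, then pure DP is impossible and $\mathrm{Cost}_\infty(\delta)=\Theta(L\ln L)$.*
3. *If $I(q)<I(0)\le\varepsilon$, then uniformly over all $\tau$ with $\delta_\tau\le\delta$,*
$$\mathrm{Cost}_\tau(\delta)=(1+o(1))\,\frac{L\ln L}{\Phi(q)} .$$

*Proof.* Part 1 is Theorems 4 and 5. Part 2 is Theorems 7 and 9. For part 3, Algorithm 2 uses the least $\tau$ with $\delta_\tau\le\delta$, and the cost is nonincreasing in $\tau$. Combine Theorems 6 and 9, then let $\eta\to0$ and $r\to q$, so that $\Phi(r)\to\Phi(q)$. ∎

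## 7 Numerical Comparison

The table evaluates our formulas at published parameters. The first row is the example of [5], padded as in [13, Proposition 1] with $\delta=10^{-8}$. The other rows are the three main settings of Fre-E2T, where $\varepsilon$ is its heavy-hitter budget and its analysis requires $\gamma>2$.

| $p$ | $\varepsilon$ | $\tau$ | $I(q)$ | $I(0)$ | Existing padding | Our result |
|---|---|---|---|---|---|---|
| 0.105 | 1 | 20 | 0.913 | 0.111 | more than 7600 | $\mathbb E\lvert\nu\rvert<0.26$ |
| 0.3 | 1.43 | 30 | 0.609 | 0.357 | $435\gamma$ | $\mathbb E\lvert\nu\rvert<2$ |
| 0.5 | 2.77 | 50 | 0.554 | 0.693 | $1225\gamma$ | $\Phi(q)\approx4.5$ |
| 0.6 | 2.75 | 60 | 0.402 | 0.916 | $1770\gamma$ | $\Phi(q)\approx1.0$ |

The first two rows are non-asymptotic consequences of Theorem 4. The last two lie beyond the threshold, and we report the constant that governs their cost as $\delta\to0$ and $\tau$ grows accordingly.

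**A uniform bound.** Suppose $p\le(1-e^{-\varepsilon})/6$, which includes the default rate of [5]. Then $q\ge6p$ and $1-p\ge5/6$, so
$$\theta=\ln\frac{q(1-p)}p+\frac{1-q}q\ln(1-q)\ge\ln5-1 .$$
By Theorem 4, fewer than five dummy messages on average suffice, for every $\varepsilon$ and every $\tau$.

## 8 Design Choices and Limitations

**Fresh tags.** The lower bound covers every data-independent padding with fresh tags, which is the kind used in [3, 13]. It does not cover protocols that duplicate real records, as [4] does.

**Scope of the guarantee.** We analyze only the heavy-hitter phase, whose output the padding leaves unchanged. We do not use the analysis of centroids in [3]. With pseudorandom tags, the guarantees become computational in the usual way.

**Limitations and future work.** Algorithm 2 is an asymptotic construction with slowly decaying error terms, and we do not claim that it saves messages at practical values of $\delta$. For $\varepsilon<I(0)$, we determine the order of $\mathrm{Cost}_\infty(\delta)$ but not its leading constant.

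## 9 Conclusion

The dummy traffic of distributed sample-and-threshold depends on whether a large bucket is more likely to go unsampled or to be sampled suspiciously often. In the first case, a constant expected number of dummies suffices. In the second, decoys are needed at every scale, and the optimal cost is of order $\log\frac1\delta\log\log\frac1\delta$.

## A Proof for the Boundary Case

We prove Theorem 5. If $\tau=1$, the empty padding works by Lemmas 1 and 2. Assume $\tau\ge2$. All constants below depend only on $p$ and $\varepsilon$.

**A base padding.** Here $\theta=0$. Fix $a$ with $1<a<1/(1-q)$, and let $1/\rho_j=a+(j/A)^{5/4}$ for a constant $A\ge1$. We use (7), the inequality $(j-qn)_+\le(1-q)j$, and the standard bound $\max_j\tilde b_n(j)=O(n^{-1/2})$. Together they give a constant $B$, independent of $A$, such that the sum in (6) satisfies
$$\frac{S_n}{b_n(0)}\le\big(a+(n/A)^{5/4}\big)\min\{q(1-q)n,\ Bn^{-1/2}\}.$$
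Choose $A$ so large that $BA^{-5/4}\le q(1-a(1-q))$, and put $B'=(a+1)B$. Then for all $n\ge1$,
$$S_n\le\min\{qn,\ B'n^{3/4}\}\,b_n(0).\tag{9}$$
Let $\mathcal D_0$ be the padding of Algorithm 1 with these $\rho_j$. It is well defined because $\rho_j<1/a$ and $\sum_j\rho_j<\infty$.

**Reweighting.** Let $M$ be a large constant. Put $h(\emptyset)=0$, and $h(\nu)=1/\max\{M,\max\nu\}$ otherwise. Our padding is $\mathcal D\propto h\,\mathcal D_0$.

The quantity $|\nu|h(\nu)$ is at most the number of parts of $\nu$. The normalizing constant is at least $\mathcal D_0(\{1\})/M$. Therefore, uniformly in $\tau$,
$$\mathbb E_{\mathcal D}|\nu|\le\frac{M\sum_{j\ge1}\rho_j/(1-\rho_j)}{\rho_1\prod_{j\ge1}(1-\rho_j)}<\infty .$$

**Privacy.** By Lemmas 1 and 2, it suffices to show that $G_n(\mu)\le0$. If $\mu$ has at most one part, only the term $j=0$ can be nonzero, and we are done.

Otherwise let $m_1\ge m_2$ be the two largest parts. With $\rho_0=1$, the quantity $G_n(\mu)$ is a positive multiple of
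$$\sum_j\frac{(j-qn)\,b_n(j)}{\rho_j}\cdot\frac{h(\mu-j)}{h(\mu)},$$
where $j$ ranges over $0$ and the distinct parts of $\mu$. The last factor lies in $[1,m_1/m_2]$, and it equals $1$ unless $j=m_1>M$. If $m_1\le M$ or $m_1>n$, this factor changes no nonzero term, and (9) gives $G_n(\mu)\le0$.

Suppose then that $M<m_1\le n$. The positive terms total at most $(n/m_2)B'n^{3/4}b_n(0)$.

- If $m_2\ge qn/2$, this is at most $(2/q)B'n^{3/4}b_n(0)$. For large $M$, it is outweighed by the term $j=0$, which equals $-qn\,b_n(0)$.
- If $m_2<qn/2$, unimodality gives $b_n(m_2)\ge\min\{b_n(1),b_n(\lfloor qn/2\rfloor)\}$. We have $b_n(1)\ge pn\,b_n(0)$. Strict convexity gives $I(q/2)<I(0)$, so by (3) the ratio $b_n(\lfloor qn/2\rfloor)/b_n(0)$ grows exponentially. For large $M$, the term $j=m_2$ is therefore at most $-\frac{pq}2n^2b_n(0)$. This outweighs $B'n^{7/4}b_n(0)$. ∎

## B Proof for the Ladder Padding

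We prove Theorem 6. Take $L$ large, and let $\mathcal D$ be the distribution in Step 3.

**The energy function.** We have $c(s,se^u)=sF(u)$, where $F(u)=e^u\big(I(r)-I(re^{-u})\big)/r$. The function $F$ is smooth on $[0,w]$, vanishes at both ends, and is positive between them. Also $F'(0)=I'(r)>0$. Substituting $y=re^{-u}$ gives $\int_0^wF=\Phi(r)$.

The identity $yI'(y)-I(y)=\ln\frac{1-p}{1-y}$ gives, for $0<s\le t$,
$$\partial_tc(s,t)=\frac1r\Big(I(r)+\ln\frac{1-p}{1-rs/t}\Big).\tag{10}$$
This is increasing in $s$ and at most $I'(r)$, its value at $s=t$.

**The ladder.** Since $s_{R+1}\ge e^{-2\sigma}/\sigma\ge1/(2\sigma)\ge1$, we have $\sum_{k\le R}\sigma_k\le\ln\tau$. The indices with $\sigma_k=\sigma$ form an initial run of length at most $(\ln\tau)/\sigma$. On this run the $s_k$ decay geometrically and sum to $O(L/\sigma)$.

At every later index, $s_k=K\sigma_k$ and $1/s_{k+1}\ge1/s_k+1/K$. There are therefore at most $2\sigma K$ later indices. Hence
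$$\sum_{k\le R}s_k\le(1+o(1))K\ln L,\qquad R=o(L).$$

**High energy is unlikely.** The sequence $z_k=\lceil s_k\rceil$ is a state, and by (10) its energy is at most $I'(r)R=o(L)$. Every state has size $O(L\ln L)$, so by (4) there are $e^{o(L)}$ states. Uniformly in $x$,
$$\Pr[U\ge x]\le e^{-x+o(L)}.\tag{11}$$

**Drift costs energy.** For a state $z$, put $u_k=\ln(z_k/s_k)$ and $u^*=\max_ku_k$. We have $u_1=0$, and $z_{k+1}\le z_k$ gives $u_{k+1}\le u_k+\sigma_k$. So the intervals $[u_k,u_k+\sigma_k]$ cover $[0,u^*]$. Let $\Lambda=\max_{[0,w]}|F'|$. Using $s_k\ge K\sigma_k$ and $\sigma_k\le\sigma$, we get
$$U(z)\ge K\sum_k\sigma_kF(u_k)\ge K\int_0^{u^*}\big(F(u)-\Lambda\sigma\big)_+\,du .\tag{12}$$
Call $z$ *good* if $u^*\le w-\sigma$, and *bad* otherwise. A bad state has $U\ge K(\Phi(r)-O(\sigma))=(1+\eta-o(1))L$. By (11), $\Pr[\text{bad}]\le\delta/2$.

**Expected size.** By (11) and (12), both $u^*\le w/2$ and $U\le L$ hold except with probability $e^{-\Omega(L)}$. On $[0,w/2]$ we have $e^u-1=O(F(u))$. On this event, therefore, $\sum_k(z_k-s_k)=O(U)=O(L)$. Every state has size $O(L\ln L)$, so the expected size is at most $(1+o(1))K\ln L$. Step 4 adds $O(L/\sigma^2)=o(L\ln L)$.

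**Swaps.** Fix $n\ge n_0$, a good state $z$, and an integer $j$ with $qn<j\le\min\{n,\tau-1\}$. We have $z_R\le e^w/\sigma\le rn$ and $z_1\ge j$. Let $k$ be the first index with $z_k\le rn$, and put $i=z_k$. Let $l<k$ be the last index with $z_l\ge j$.

In sorted order, $z'=z+j-i$ has $z'_{l+1}=j$ and $z'_m=z_{m-1}$ for $l+1<m\le k$. It agrees with $z$ elsewhere. For $l<m\le k$,
$$s_m\le z_m\le z'_m\le z_{m-1}\le e^{w-\sigma}s_{m-1}\le e^ws_m,$$
so $z'$ is a state.

The intervals $[z_m,z'_m]$ for $l<m\le k$ tile $[i,j]$, and the one with $m=k$ contains $[i,rn]$. On $[i,rn]$ we use $\partial_tc(s_k,t)\le\partial_tc(i,t)$. On the rest we use $\partial_tc\le I'(r)$. Since $c(i,i)=0$,
$$U(z')-U(z)\le c(i,rn)+I'(r)(j-rn)=n\big(I(j/n)-I(i/n)-D(j/n\,\|\,r)\big).$$
The equality uses $I(y)=I(r)+I'(r)(y-r)+D(y\|r)$.

Now $D(j/n\,\|\,r)\ge D(q\|r)>0$. By (2), $g_n(j)\le b_n(j)$ and $-g_n(i)\ge(q-r)b_n(i)$. Together with (3), these give
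$$-g_n(i)\,\mathcal D(z')\ge\frac{(q-r)\,e^{nD(q\|r)}}{n+1}\,g_n(j)\,\mathcal D(z)\ge n\,g_n(j)\,\mathcal D(z).\tag{13}$$
The last step holds because $n\ge n_0$ and $n_0\to\infty$ with $L$.

**Privacy.** Fix $n\ge n_0$ and $\mu$. The sum $G_n(\mu)$ has at most $n$ positive terms. By (13), each positive term for which $\mu-j$ is good is at most $1/n$ of the total negative mass. The negative terms therefore cancel all of these, and
$$\sum_\mu G_n(\mu)_+\le\sum_\mu\ \sum_{j:\ \mu-j\text{ bad}}b_n(j)\,\mathcal D(\mu-j)\le\Pr[\text{bad}]\le\frac\delta2 .$$
By Lemma 2, the heavy counts contribute $O(\delta/\tau)\le\delta/2$. So (5) holds for every $n\ge n_0$. Step 4 protects every $n<n_0$, and Lemma 1 completes the proof. ∎

## C Proof for Arbitrary Privacy Budgets

We prove Theorem 7. Let $\tau=\infty$ and $2\xi=(1-p)(1-e^{-\varepsilon})$. Let $J$ be the sampled count under $P_n$. The identity preceding (2) gives
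$$\frac{P_{n-1}(\mu)}{P_n(\mu)}=\frac{1-\mathbb E[J/n\mid\mu]}{1-p}.$$
This ratio is always at most $1/(1-p)$. It lies in $[e^{-\varepsilon},e^\varepsilon]$ when the posterior mean is within $2\xi$ of $p$.

Call $j$ *atypical* if $|j/n-p|>\xi$. It follows that $n$ is protected if, with $P_n$-probability at least $1-(1-p)\delta$, the posterior probability that $J$ is atypical is at most $\xi$. By Hoeffding's inequality, the prior probability is at most $2e^{-2\xi^2n}$. The empty padding therefore protects all $n\ge CL$, for a suitable constant $C$.

**One block.** By (3), there are constants $\zeta\in(0,1)$ and $N_0$ with the following property. For $N\ge N_0$ and $N\le n\le(1+\zeta)N$, the value $i_0=\lceil pN\rceil$ satisfies $b_n(i_0)\ge\rho$, where $\rho=e^{-\xi^2N/2}$.

Let $\pi$ return $i_0$ with probability $1-\rho$, and otherwise a uniform element of $\{0,\dots,2N\}$. Draw $k$ independent values from $\pi$ and use the nonzero ones as parts. The view determines the multiset consisting of $J$ and these $k$ values. If $j$ occurs $m_j$ times in it, the posterior probability that $J=j$ is proportional to $m_jb_n(j)/\pi(j)$.

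Suppose at least $k/2$ draws equal $i_0$. Then the posterior probability that $J$ is atypical is at most
$$\frac{(k+1)\cdot2e^{-2\xi^2N}\cdot(2N+1)/\rho}{(k/2)\,\rho}\le8(2N+1)e^{-\xi^2N}\le\xi,$$
once $N_0$ is large. The supposition fails with probability at most $2^k\rho^{k/2}$. For large $N_0$, this is at most $(1-p)\delta$ for some $k=O(1+L/N)$. So for $N\le CL$, a padding of size at most $2Nk=O(L)$ protects every $n$ in the block.

**All blocks.** The range $N_0\le n\le CL$ is covered by $O(\ln L)$ blocks, and Lemma 3 protects $n<N_0$ at cost $O(L)$. By Lemma 1, the independent union of these paddings gives $(\varepsilon,\delta)$-DP at cost $O(L\ln L)$. ∎
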